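\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Over-the-Air Federated Learning with Normalized Gradients: A Sharp Convergence Threshold for Strongly Convex Local Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the over-the-air federated multi-task learning scheme of Ma \emph{et al.}, each device normalizes its gradient and transmits at full power. The server then follows a sum of unit vectors, which need not be the gradient of any function. We determine how far the convergence guarantee of this scheme can be improved when the tasks are uncoupled and there is no sparsification or reconstruction error. Let every local loss be twice continuously differentiable, $\mu$-strongly convex and $L$-smooth, and let $\kappa=L/\mu$. If $\kappa<5+4\sqrt2\approx10.66$, then under diminishing steps and zero-mean noise of bounded variance, the model converges almost surely to the set of rest points. This holds for any number of devices and parameters, and also for clipping and other bounded concave amplitude laws. The constant cannot be increased. For every larger $\kappa$, there are six losses on $\R^3$ whose only rest point is the true optimum, yet the noiseless iteration with small non-summable steps fails to converge from every initial point off one line. More generally, the continuous-time normalized scheme can reproduce every smooth vector field on a $k$-dimensional ball if and only if $\kappa>4k-3+4\sqrt{k(k-1)}$. Finally, the worst-case squared bias of normalization is $(\sqrt\kappa/2+O(1))\sigma_\star^2/\mu^2$, where $\sigma_\star^2$ is the gradient heterogeneity at the optimum of the channel-weighted loss.
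\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, gradient normalization, gradient clipping, convergence threshold.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning lets edge devices train a common model while their data stay local. Over a wireless network, the devices can transmit their gradients simultaneously, so that the channel delivers the sum to the edge server (ES) \cite{amiri,zhu}. An exact sum requires all gradients to arrive with the same gain. Under a power constraint, this gain is set by the device with the worst combination of a weak channel and a large gradient, and the other devices leave power unused.

The over-the-air federated multi-task learning (OA-FMTL) framework of Ma \emph{et al.} \cite{ma} takes a different route. Each device divides its gradient by its own norm, corrects only the phase of its channel, and uses its whole power budget. The ES applies one scaling factor per task. The authors in \cite{ma} bound the training loss by the accumulated communication error, and then tune the scaling factors and the inter-task powers to reduce the bound. One term of this error, the misalignment, depends on the local gradient norms along the trajectory. It persists even with a noiseless channel and perfect reconstruction. The bound therefore leaves two questions open: does the model settle at all, and how far from the optimum can it end up?

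Several lines of work bear on these questions. The authors in \cite{abrar} study unequal but constant aggregation weights, for which the mean update is still the gradient of a reweighted loss. The authors in \cite{fan} analyze over-the-air aggregation of normalized gradients under additional assumptions on the local gradients. The same nonlinearity occurs as per-sample clipping in private learning \cite{abadi}. There, the authors in \cite{chen,koloskova} quantify the resulting bias, and \cite{koloskova} gives tight bounds for convergence to a neighborhood of a stationary point. Such bounds do not describe the motion inside the neighborhood. The authors in \cite{song} show that the clipped update is the gradient of a modified loss for generalized linear models, and that it need not be a gradient field otherwise. For local training steps, non-gradient behavior and worst-case bias are studied in \cite{charles} and \cite{wang}, respectively. The clipping bias can also be removed by adding memory to the devices \cite{khirirat}. To our knowledge, no condition on the condition number alone was known to make the memoryless scheme settle, apart from the isotropic case $\kappa=1$.

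In this paper, we show that the answer is governed by the number
\[
\kappa^\star=5+4\sqrt2 .
\]
We consider one task, without sparsification or reconstruction error, whose local losses are strongly convex and smooth with condition number $\kappa$. For $\kappa<\kappa^\star$, we construct a potential that decreases along the aggregated field at the same rate as a loss decreases along its own gradient (Theorem~\ref{thm:pot}). Under diminishing steps and zero-mean noise of bounded variance, the model then converges almost surely to the set of rest points (Theorem~\ref{thm:conv}). For clipping, we obtain the usual $O(T^{-1/2})$ rate for the squared norm of the aggregated field (Corollary~\ref{cor:rate}). No bound on the data heterogeneity is needed. For normalization, we also determine the worst-case squared bias for large $\kappa$, including its leading constant (Theorem~\ref{thm:bias}).

We further show that $\kappa^\star$ cannot be increased. Above it, six devices and three parameters suffice to prevent convergence of the noiseless small-step iteration, although the optimum is the only rest point (Theorem~\ref{thm:cycle}). The quantities optimized in \cite{ma} only change the step lengths, so they cannot remove this obstruction. Convergence also fails for quadratic losses, from an open set of initial points (Proposition~\ref{prop:quad}). Moreover, $\kappa^\star$ is the second in a sequence of exact thresholds: beyond the $k$-th one, the normalized flow can carry arbitrary smooth $k$-dimensional dynamics (Theorem~\ref{thm:univ}).

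Our proofs build on classical ideas. The authors in \cite{smith,muldowney,limuldowney} showed that area contraction excludes periodic orbits and forces bounded orbits of a continuously differentiable flow to converge. Those results are qualitative, and they do not cover discontinuous fields or noisy discrete steps. We turn their area argument into a circulation inequality that survives passage to discontinuous fields. We then obtain a potential by the path construction of Rockafellar \cite{rockafellar}, in the spirit of the duality between cycles and forms in \cite{sullivan}. Noise is treated by the blocking method of \cite{bertsekas}. Placing arbitrary dynamics on an attracting hyperplane is an idea of Smale \cite{smale}, who used it for competing species.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} proves the convergence and bias results, and Section~\ref{sec:limits} gives the counterexamples. Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

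\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $e_i$ for the standard basis vectors, and $DV$ for the Jacobian of a vector field $V$. The area of the parallelogram spanned by $a$ and $b$ is $\|a\wedge b\|=(\|a\|^2\|b\|^2-\langle a,b\rangle^2)^{1/2}$. All projections are orthogonal. ``Smooth'' without a constant means $C^\infty$.

\section{System Model}\label{sec:model}

\subsection{Federated Learning Model}
We set the two regularization parameters of \cite{ma} to zero, so that the tasks are uncoupled, and we follow one task. Its model is $\theta\in\R^d$ with $d\ge2$. Device $m\in\{1,\dots,M\}$ holds a loss $f_m$.

\begin{assumption}\label{as:loss}
Each $f_m$ is $C^2$ and satisfies $\mu I\preceq\nabla^2f_m\preceq LI$ on $\R^d$, where $\mu>0$. We put $\kappa=L/\mu$.
\end{assumption}

This is stronger than the corresponding assumptions of \cite{ma}, which concern only the total loss. Our counterexamples therefore satisfy those assumptions as well. We write $\theta_m^\star$ for the minimizer of $f_m$, and $\cS=\{\theta_1^\star,\dots,\theta_M^\star\}$.

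\subsection{Over-the-Air Aggregation Model}
Suppose that no gradient entry is discarded and that the ES reconstructs the superposed signal exactly. The update of \cite{ma} then becomes
\begin{equation}\label{eq:source}
\theta_{t+1}=\theta_t-\alpha_t\Gamma_t\sum_{m=1}^Ma_m\frac{\nabla f_m(\theta_t)}{\|\nabla f_m(\theta_t)\|}.
\end{equation}
Here $\alpha_t$ is the learning rate, which we allow to vary, and $a_m=|h_m|\sqrt{P_m/2}$ is determined by the channel gain and the power budget. The scalar $\Gamma_t\ge0$ collects the receiver scaling and the inter-task power. The optimized value in \cite[Prop.~1]{ma} reduces to
\begin{equation}\label{eq:gamma}
\Gamma_t=\frac{\sum_ma_m\|\nabla f_m(\theta_t)\|}{\sum_ma_m^2}.
\end{equation}

We treat a wider class of transmitters. A gradient $g$ of device $m$ arrives as $\phi_m(\|g\|)g/\|g\|$, and as $0$ if $g=0$.

\begin{assumption}\label{as:law}
Each amplitude law $\phi_m:(0,\infty)\to(0,\infty)$ is bounded and nondecreasing, and $\phi_m(r)/r$ is nonincreasing.
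\end{assumption}

Every positive bounded concave law qualifies. Examples are \emph{normalization}, $\phi_m\equiv a_m$, and \emph{clipping}, $\phi_m(r)=a_m\min\{1,r/r_0\}$. The aggregated field and the update are
\begin{align}
V(\theta)&=\sum_{m:\,\theta\neq\theta_m^\star}\phi_m(\|\nabla f_m(\theta)\|)\frac{\nabla f_m(\theta)}{\|\nabla f_m(\theta)\|},\label{eq:V}\\
\theta_{t+1}&=\theta_t-\eta_t\big(V(\theta_t)+\xi_t\big),\label{eq:update}
\end{align}
with a deterministic $\theta_0$. Note that $\|V\|\le A:=\sum_m\sup\phi_m$.

\begin{assumption}\label{as:noise}
For some filtration $(\cF_t)$, the step $\eta_t\ge0$ is $\cF_t$-measurable and $\xi_t$ is $\cF_{t+1}$-measurable. Moreover, $\E[\xi_t|\cF_t]=0$ and $\E[\|\xi_t\|^2|\cF_t]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:step}
For some constants $c_1,c_2>0$, we have $c_1\alpha_t\le\eta_t\le c_2(1+\|\theta_t\|)\alpha_t$, where $\alpha_t>0$ is deterministic, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
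\end{assumption}

For such learning rates, this covers \eqref{eq:source}--\eqref{eq:gamma} on static channels, provided that the $\theta_m^\star$ do not all coincide. It also covers zero-mean receiver noise, and fading that is i.i.d.\ across rounds with finite variance. In the latter case, $a_m$ is the mean amplitude, and $\Gamma_t$ must not depend on the fading of round $t$.

\subsection{Rest Points}
The field $V$ may be discontinuous on $\cS$. We define the set of rest points as
\begin{equation}\label{eq:Z}
\cZ=\Big\{\theta:\ \|V(\theta)\|\le\sum_{m:\,\theta_m^\star=\theta}\phi_m(0+)\Big\}.
\end{equation}
Outside $\cS$, the condition is simply $V(\theta)=0$. If $p\notin\cZ$, then $n=V(p)/\|V(p)\|$ satisfies
\begin{equation}\label{eq:half}
\langle V(\theta),n\rangle\ge c_p>0\quad\text{for all $\theta$ near $p$}.
\end{equation}
Hence $\cZ$ is closed. Moreover, if the noiseless iterates converge and $\sum_t\eta_t=\infty$, their limit lies in $\cZ$. Since $\langle\nabla f_m(\theta),\theta\rangle\ge\mu\|\theta\|^2-\|\nabla f_m(0)\|\|\theta\|$, we also have
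\begin{equation}\label{eq:outward}
\langle V(\theta),\theta\rangle>0\quad\text{for all large }\|\theta\|.
\end{equation}
Thus $\cZ$ is compact.

\section{Performance Analysis}\label{sec:analysis}

\subsection{Jacobian of the Aggregated Field}
By Assumption~\ref{as:law}, $\log\phi_m$ is a nondecreasing $1$-Lipschitz function of $\log r$. Hence $\beta_m(r)=r\phi_m'(r)/\phi_m(r)$ exists almost everywhere and lies in $[0,1]$. Each $\nabla f_m$ is a bi-Lipschitz $C^1$ map. Therefore $V$ is locally Lipschitz outside $\cS$, and at almost every $\theta$,
\begin{equation}\label{eq:DV}
DV=\sum_{m=1}^M\frac{\phi_m(r_m)}{r_m}\Big(I-\big(1-\beta_m(r_m)\big)u_mu_m^T\Big)\nabla^2f_m ,
\end{equation}
where $r_m=\|\nabla f_m\|$ and $u_m=\nabla f_m/r_m$. Since $r_m\ge\mu\|\theta-\theta_m^\star\|$,
\begin{equation}\label{eq:lip}
\|DV(\theta)\|\le\kappa A/\dist(\theta,\cS).
\end{equation}

All our thresholds come from the function
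\[
\mathsf D(\kappa)=1+\frac{(\kappa-1)^2}{8(\kappa+1)},
\]
which is increasing on $[1,\infty)$. For an integer $k\ge1$, it equals $k$ at
\[
\kappa_k^\star=4k-3+4\sqrt{k(k-1)}.
\]
In particular, $\kappa_1^\star=1$, $\kappa_2^\star=\kappa^\star$ and $\kappa_3^\star=9+4\sqrt6\approx18.80$.

\begin{lemma}\label{lem:trace}
Let $\mu I\preceq H\preceq LI$, $\|u\|=1$, $\beta\in[0,1]$ and $J=(I-(1-\beta)uu^T)H$. For every projection $\Pi$ of rank $k\ge1$,
\[
\tr(\Pi J)\ge\mu\big(k-\mathsf D(\kappa)\big),\qquad \|J-J^T\|\le\mu(\kappa-1)/2 .
\]
\end{lemma}
\begin{proof}
Put $P=I-uu^T$, and write $H=\frac{L+\mu}2I+\frac{L-\mu}2E$ with $\|E\|\le1$. The trace is affine in $\beta$ and is at least $k\mu$ at $\beta=1$. It thus suffices to take $\beta=0$. Choose an orthonormal basis $b_1,\dots,b_k$ of the range of $\Pi$ with $b_2,\dots,b_k\perp u$. Each of $b_2,\dots,b_k$ contributes at least $\mu$ to the trace. With $s=\|Pb_1\|$, the vector $b_1$ contributes
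\[
\langle Pb_1,Hb_1\rangle\ge\frac{L+\mu}2s^2-\frac{L-\mu}2s\ge-\frac{(L-\mu)^2}{8(L+\mu)}.
\]
This proves the first bound. For the second, $J-J^T=(1-\beta)(wu^T-uw^T)$ with $w=PHu\perp u$, and $\|w\|\le(L-\mu)/2$.
\end{proof}

Let $\tau_2(J)$ be the minimum of $\tr(\Pi J)$ over projections of rank two. This function is concave and positively homogeneous, so
\[
\mathcal C_K=\{J:\ \tau_2(J)\ge0,\ \|J-J^T\|\le K\tau_2(J)\}
\]
is a closed convex cone. If $\kappa<\kappa^\star$, then \eqref{eq:DV} and Lemma~\ref{lem:trace} give $DV\in\mathcal C_K$ almost everywhere, with
\begin{equation}\label{eq:K}
K=\frac{\kappa-1}{2(2-\mathsf D(\kappa))}=\frac{4(\kappa^2-1)}{7+10\kappa-\kappa^2}.
\end{equation}
If $d=2$, the matrix in Lemma~\ref{lem:trace} has $\tr J\ge\mu$. In that case $DV\in\mathcal C_K$ holds for every $\kappa$ with $K=(\kappa-1)/2$, and we use this value instead. We write $\bar K=\sqrt{1+K^2}$.

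\subsection{A Potential for the Aggregated Field}
A gradient field has zero circulation around every closed path. For a field with Jacobian in $\mathcal C_K$, the circulation is controlled by the component of the field \emph{normal} to the path.

\begin{lemma}\label{lem:circ}
Let $U$ be a smooth vector field on $\R^d$ with bounded Jacobian. Suppose that $DU\in\mathcal C_K$ and $\tau_2(DU)\ge c_0>0$ everywhere. Then every closed polygon $\gamma:[0,1]\to\R^d$ satisfies
\begin{equation}\label{eq:circ}
\Big|\int_0^1\langle U(\gamma),\dot\gamma\rangle\,dl\Big|\le K\int_0^1\|U(\gamma)\wedge\dot\gamma\|\,dl .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_s$ be the flow of $-U$, and put $\varrho(s,p)=\tau_2(DU(\Phi_sp))$. Take independent vectors $a,b$, and let $a_s=D\Phi_s(p)a$ and $b_s=D\Phi_s(p)b$. Differentiating the Gram determinant gives $\frac d{ds}\log\|a_s\wedge b_s\|=-\tr(\Pi_sDU(\Phi_sp))$, where $\Pi_s$ projects onto the span of $a_s$ and $b_s$. Hence, for all $a,b$,
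\begin{equation}\label{eq:area}
\|a_s\wedge b_s\|\le e^{-\int_0^s\varrho(s',p)\,ds'}\|a\wedge b\| .
\end{equation}

Put $x(s,l)=\Phi_s(\gamma(l))$ and $\mathcal I(s)=\int_0^1\langle U(x),\partial_lx\rangle\,dl$. Differentiating, and integrating by parts around the closed path, we get
\[
\mathcal I'(s)=\int_0^1\big\langle\partial_lx,\,(DU-DU^T)\,\partial_sx\big\rangle\,dl .
\]
Any skew-symmetric $\Omega$ satisfies $|\langle b,\Omega a\rangle|\le\|\Omega\|\|a\wedge b\|$. We have $\partial_lx=D\Phi_s\dot\gamma$. Since a field is transported by its own flow, we also have $\partial_sx=-D\Phi_sU(\gamma)$. Thus \eqref{eq:area} yields
\[
|\mathcal I'(s)|\le K\int_0^1\varrho(s,\gamma)\,e^{-\int_0^s\varrho(s',\gamma)\,ds'}\|U(\gamma)\wedge\dot\gamma\|\,dl .
\]
The integral of $\varrho e^{-\int\varrho}$ over $s\ge0$ equals one. So $|\mathcal I(s)-\mathcal I(0)|$ never exceeds the right-hand side of \eqref{eq:circ}.

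Finally, span $\gamma$ by a fan of triangles of total area $S_0$, and apply Stokes' theorem to its image under $\Phi_s$. By \eqref{eq:area}, $|\mathcal I(s)|\le2\sup\|DU\|\,e^{-c_0s}S_0\to0$.
\end{proof}

\begin{thm}\label{thm:pot}
Let Assumptions~\ref{as:loss} and~\ref{as:law} hold, and let $\kappa<\kappa^\star$ or $d=2$. There is a $\bar KA$-Lipschitz function $W:\R^d\to\R$ such that, for all $x,h\in\R^d$,
\begin{equation}\label{eq:pot}
W(x+h)-W(x)\le\int_0^1\Big(\langle V(x+lh),h\rangle+K\|V(x+lh)\wedge h\|\Big)dl .
\end{equation}
In particular, $\langle\nabla W,V\rangle=\|V\|^2$ and $\|\nabla W-V\|\le K\|V\|$ almost everywhere.
\end{thm}
\begin{proof}
The field $V$ is bounded, and it is locally Lipschitz on every line that misses the finite set $\cS$. By \eqref{eq:lip} and $d\ge2$, $DV$ is locally integrable. So $DV$ is the distributional Jacobian of $V$.

Let $U_\varepsilon(\theta)=(V*\psi_\varepsilon)(\theta)+\varepsilon\theta$, where $\psi_\varepsilon\ge0$ is a standard mollifier. Its Jacobian is bounded because $V$ is bounded. It equals $DV*\psi_\varepsilon+\varepsilon I$, so it lies in $\mathcal C_K$ and has $\tau_2\ge2\varepsilon$. Lemma~\ref{lem:circ} therefore applies to $U_\varepsilon$. As $\varepsilon\to0$, we have $U_\varepsilon\to V$ pointwise outside $\cS$. By dominated convergence, \eqref{eq:circ} holds for $V$.

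Call the right-hand side of \eqref{eq:pot} the cost of the segment from $x$ to $x+h$. We have just shown that every closed polygon has nonnegative cost. Let $W(x)$ be the infimum of the costs of polygonal paths from $0$ to $x$. Closing such a path by one segment shows that $W(x)$ is finite. Appending one segment gives \eqref{eq:pot}. The Lipschitz bound follows from
\begin{equation}\label{eq:cs}
|\langle a,h\rangle|+K\|a\wedge h\|\le\bar K\|a\|\|h\| .
\end{equation}
At a point outside $\cS$ where $W$ is differentiable, \eqref{eq:pot} gives $\langle\nabla W-V,h\rangle\le K\|V\wedge h\|$ for all $h$. Taking $h=\pm V$ and $h=\nabla W-V$ proves the last claim.
\end{proof}

\subsection{Convergence Analysis}
The potential $W$ need not have a Lipschitz gradient. However, \eqref{eq:pot} can replace the usual descent inequality when it is applied to a block of rounds.

\begin{lemma}\label{lem:block}
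In the setting of Theorem~\ref{thm:pot}, let $t<t'$, and put
\[
\tau=\sum_{i=t}^{t'-1}\eta_i>0,\qquad \nu=\max_{t<j\le t'}\Big\|\sum_{i=t}^{j-1}\eta_i\xi_i\Big\| .
\]
Suppose that $V$ is $\Lambda$-Lipschitz on a convex set containing $\theta_t,\dots,\theta_{t'}$, and that $16\bar K\Lambda\tau\le1$. Then
\begin{equation}\label{eq:block}
W(\theta_{t'})\le W(\theta_t)-\frac\tau2\|V(\theta_t)\|^2+\frac{5\bar K^2\nu^2}{\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Put $v=\|V(\theta_t)\|$, $b=\bar K\Lambda\tau\le\frac1{16}$ and $\Delta=\max_{t\le j\le t'}\|\theta_j-\theta_t\|$. From $\Delta\le\tau(v+\Lambda\Delta)+\nu$, we get $\Delta\le2(\tau v+\nu)$. Also, $\theta_{t'}-\theta_t=-\tau V(\theta_t)+n$ with $\|n\|\le\tau\Lambda\Delta+\nu$.

By \eqref{eq:cs}, replacing $V(x+lh)$ by $V(x)$ in \eqref{eq:pot} costs at most $\frac12\bar K\Lambda\|h\|^2$. Since $V\wedge V=0$, we obtain
\[
W(\theta_{t'})-W(\theta_t)\le-\tau v^2+\bar Kv\nu+bv\Delta+\frac b{2\tau}\Delta^2 .
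\]
The last three terms are at most $\frac1{16}\tau v^2+4\bar K^2\nu^2/\tau$, $3b\tau v^2+b\nu^2/\tau$ and $4b\tau v^2+4b\nu^2/\tau$, respectively. Adding them gives \eqref{eq:block}.
\end{proof}

\begin{thm}\label{thm:conv}
Let Assumptions~\ref{as:loss}--\ref{as:step} hold, and let $\kappa<5+4\sqrt2$ or $d=2$. Then $\cZ\ne\emptyset$ and $\dist(\theta_t,\cZ)\to0$ almost surely. If $\cZ$ is finite, then $\theta_t$ converges almost surely.
\end{thm}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

For clipping, $V$ is globally Lipschitz, and we obtain a rate with a constant step.

\begin{coro}\label{cor:rate}
Let Assumptions~\ref{as:loss}--\ref{as:noise} hold, and let $\kappa<\kappa^\star$ or $d=2$. Suppose that $\phi_m(r)\le\lambda_mr$ for all $r$ and $m$. Put $\Lambda=L\sum_m\lambda_m$ and $R_0=\max_{p\in\cZ}\|\theta_0-p\|$. If $\eta_t=\eta\in(0,1/(16\bar K\Lambda)]$, then for every $T\ge1$,
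\[
\min_{0\le t<T}\E\|V(\theta_t)\|^2\le\frac{2\bar KAR_0}{\eta T}+1280\,\bar K^3\Lambda\eta\sigma^2 .
\]
\end{coro}
\begin{proof}
Here $V$ is continuous, and it is $\Lambda$-Lipschitz by \eqref{eq:DV}. Let $\tau_0=1/(16\bar K\Lambda)$. From any initial point, the noiseless iteration with steps $\tau_0/(t+1)$ does not increase $W$, by Lemma~\ref{lem:block}. It approaches $\cZ$, by Theorem~\ref{thm:conv}. Hence $\inf W=\min_{\cZ}W\ge W(\theta_0)-\bar KAR_0$.

Now use blocks of $n=\lfloor\tau_0/\eta\rfloor$ rounds, so that $\tau=n\eta\in[\tau_0/2,\tau_0]$. Doob's inequality gives $\E\nu^2\le4\tau\eta\sigma^2$. Take expectations in \eqref{eq:block} and sum over the first $\lceil T/n\rceil$ blocks. The average of $\E\|V\|^2$ over their first points is then at most $2\bar KAR_0/(\eta T)+40\bar K^2\eta\sigma^2/\tau$.
\end{proof}

The rate is $O(1/T)$ without noise, and $O(T^{-1/2})$ with noise and $\eta\propto T^{-1/2}$. If each training sample is viewed as a device, the corollary also applies to per-sample clipping with uniform minibatches and additive Gaussian noise.

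\subsection{Bias Analysis}
Rest points generally differ from the optimum. We now locate them for normalization, for every $\kappa$. Rescale the amplitudes so that $\sum_ma_m=1$. Let $\theta^\star$ minimize $\sum_ma_mf_m$, and put $\sigma_\star^2=\sum_ma_m\|\nabla f_m(\theta^\star)\|^2$. For equal amplitudes, $\theta^\star$ is the optimum of the total loss.

\begin{thm}\label{thm:bias}
Let $\phi_m\equiv a_m$.
\begin{enumerate}
\item Under Assumption~\ref{as:loss}, every rest point $p$ satisfies
\begin{equation}\label{eq:bias}
\|p-\theta^\star\|^2\le\frac{\sqrt\kappa+4}{2}\cdot\frac{\sigma_\star^2}{\mu^2}.
\end{equation}
If Assumptions~\ref{as:noise} and~\ref{as:step} also hold, then almost surely $(\theta_t)$ is bounded and each of its limit points satisfies \eqref{eq:bias}.
\item For every $\kappa\ge25$, there are quadratic losses on $\R^2$ satisfying Assumption~\ref{as:loss}, with equal amplitudes and $\sigma_\star>0$, that have a rest point $p$ with
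\[
\|p-\theta^\star\|^2\ge\frac{\sqrt\kappa-5}{2}\cdot\frac{\sigma_\star^2}{\mu^2}.
\]
This point is locally attracting: $\langle V(\theta),\theta-p\rangle\ge c_0\|\theta-p\|$ near $p$, for some $c_0>0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\section{Limits of the Convergence Guarantee}\label{sec:limits}

\subsection{An Extremal Device}\label{sec:extremal}
All our counterexamples start from the equality case of Lemma~\ref{lem:trace}. Write $\theta=(x,z)\in\R^k\times\R$. Let $e_z$ be the last basis vector, and let $\Pi$ project onto $\R^k$. Given $\kappa'>1$, put
\[
s=\frac{\kappa'-1}{2(\kappa'+1)},\quad c=\sqrt{1-s^2},\quad u=ce_1+se_z,\quad n=se_1-ce_z,\quad P=I-uu^T .
\]
Let $E$ act as $\left(\begin{smallmatrix}-s&c\\c&s\end{smallmatrix}\right)$ on the span of $e_1,e_z$, and as $-I$ on its orthogonal complement. Define
\begin{equation}\label{eq:H}
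H=\frac{\kappa'+1}2I+\frac{\kappa'-1}2E .
\end{equation}
The eigenvalues of $H$ are $1$ and $\kappa'$. We have $Pe_1=sn$, $Pe_z=-cn$ and $En=-e_1$. Hence the upper-left $k\times k$ block of $PH$ and its last diagonal entry are
\begin{equation}\label{eq:extremal}
\diag\big(1-\mathsf D(\kappa'),1,\dots,1\big)\qquad\text{and}\qquad(PH)_{zz}=\frac{\kappa'+1}2c^2>0 .
\end{equation}
The block has negative trace exactly when $\kappa'>\kappa_k^\star$.

For $k=2$, we also use the twisted matrix $H_\omega=H+\omega(e_2u^T+ue_2^T)$. It satisfies $PH_\omega=PH+\omega e_2u^T$. The twist thus adds $\omega c$ to the $(2,1)$ entry of the block and leaves the other entries in \eqref{eq:extremal} unchanged.

\subsection{Non-Convergence Above the Threshold}

\begin{thm}\label{thm:cycle}
Let $\kappa>5+4\sqrt2$. Let all devices use the same law $\phi$, which satisfies Assumption~\ref{as:law} and is $C^1$ for large arguments. There are six smooth losses on $\R^3$ satisfying Assumption~\ref{as:loss}, and a number $\bar\eta>0$, with the following properties.
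\begin{enumerate}
\item The origin minimizes $\sum_mf_m$, and $\cZ=\{0\}$.
\item Let $\xi_t=0$, and let $\eta_t\ge0$ be any steps with $\sum_t\eta_t=\infty$. The iterates can converge only if they lie exactly on the $z$-axis from some round on.
\item If, in addition, $\eta_t\le\bar\eta$ for all $t$ and $\theta_0$ is off the $z$-axis, then the iterates do not converge.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

The steps may depend on the trajectory in any way. The theorem therefore covers every choice of learning rate, receiver scaling and inter-task power in \eqref{eq:source} that yields such steps. Since $\phi$ is arbitrary, replacing normalization by clipping does not raise the threshold either. Nor does restricting the losses to least squares.

\begin{prop}\label{prop:quad}
Let $\kappa>5+4\sqrt2$ and $\phi_m\equiv1$. There are twelve quadratic losses on $\R^3$ satisfying Assumption~\ref{as:loss}, a compact set $\mathcal N$ with nonempty interior and $\mathcal N\cap\cZ=\emptyset$, and a number $\bar\eta>0$, such that noiseless iterates with $\theta_0\in\mathcal N$ and $0\le\eta_t\le\bar\eta$ never leave $\mathcal N$.
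\end{prop}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

\subsection{Arbitrary Dynamics}
We finally ask how complicated the small-step limit $\dot\theta=-V(\theta)$ can be under normalization. Let $X$ be a smooth vector field on $\R^k$, and let $\mathbb B$ be the closed unit ball. A system \emph{realizes} $X$ if there are a smooth embedding $h:\mathbb B\to\R^d\setminus\cS$ and a constant $\rho>0$ such that
\[
-V(h(x))=\rho\,Dh(x)X(x)\qquad\text{for all }x\in\mathbb B .
\]
Then $h$ maps trajectories of $X$ in $\mathbb B$ to training trajectories, up to a constant change of speed.

\begin{thm}\label{thm:univ}
Let $k\ge1$, and consider normalization under Assumption~\ref{as:loss}.
\begin{enumerate}
\item If $\kappa>\kappa_k^\star$, every smooth $X$ is realized by $2k+2$ smooth losses on $\R^{k+1}$ with unit amplitudes and $h(x)=(\rho x,0)$. The disc $h(\mathbb B)$ attracts in the normal direction: $z\langle V(x,z),e_z\rangle\ge c_0z^2$ near it, for some $c_0>0$.
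\item If $\kappa\le\kappa_k^\star$, the field $X(x)=x$ is not realized for any $d$, $M$ and amplitudes.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:univ}.
\end{proof}

The case $k=1$ gives arbitrarily many attracting rest points for every $\kappa>1$, with four devices. So Theorem~\ref{thm:conv} cannot be strengthened to convergence to a unique point. The case $k=3$ shows that for $\kappa>9+4\sqrt6$, the flow of eight devices training four parameters can contain the Lorenz attractor.

\section{Conclusions}\label{sec:conclusions}
We studied the per-device normalization used in OA-FMTL, for uncoupled tasks with smooth and strongly convex local losses. The convergence guarantee holds for $\kappa<5+4\sqrt2$ and fails for every larger $\kappa$, and the same threshold applies to clipping. For normalization, we also found the worst-case bias to leading order and the exact thresholds for arbitrary $k$-dimensional dynamics.

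We have not decided convergence at $\kappa=5+4\sqrt2$ itself. The convergence theorem does not cover sparsification, biased reconstruction, task coupling, or a receiver scaling that depends on the current random fading. The counterexamples concern noiseless channels and memoryless per-device amplitude laws. They do not apply to schemes that coordinate a common gain or feed the amplitude error back.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We use the following form of the Robbins--Siegmund theorem \cite{robbins}. Let $X_t,Y_t\ge0$ be adapted, and let $b_t\ge0$ be deterministic and summable. If $\E[X_{t+1}|\cF_t]\le(1+b_t)X_t+b_t-Y_t$, then almost surely $X_t$ has a finite limit and $\sum_tY_t<\infty$.

\begin{lemma}\label{lem:ball}
Let Assumptions~\ref{as:loss}--\ref{as:step} hold. Suppose that $\langle V(\theta),\theta-p\rangle\ge c_0\|\theta-p\|$ outside a closed ball $\mathcal B$ centered at $p$, where $c_0\ge0$. Then $(\theta_t)$ is almost surely bounded. If $c_0>0$, then $\dist(\theta_t,\mathcal B)\to0$ almost surely.
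\end{lemma}
\begin{proof}
The function $\dist(\cdot,\mathcal B)^2$ has a $2$-Lipschitz gradient. So $X_t=\dist(\theta_t,\mathcal B)^2$ satisfies
\[
\E[X_{t+1}|\cF_t]\le X_t-2c_0\eta_t\sqrt{X_t}+\eta_t^2(A^2+\sigma^2).
\]
Moreover, $\eta_t^2\le C\alpha_t^2(1+X_t)$ for a constant $C$. Hence $X_t$ converges and $c_0\sum_t\eta_t\sqrt{X_t}<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero when $c_0>0$.
\end{proof}

By \eqref{eq:outward} and Lemma~\ref{lem:ball}, the iterates are almost surely bounded, and so $\eta_t\to0$.

\emph{Step 1: Blocks.} Fix a rational $\tau>0$. Put $t_0=0$, and let $t_{j+1}$ be the first $t$ with $\sum_{t_j\le i<t}\eta_i\ge\tau$. Let $\tau_j$ and $\nu_j$ be the quantities of Lemma~\ref{lem:block} for the block from $t_j$ to $t_{j+1}$.

For an integer $R$, define $\tilde\nu_j$ like $\nu_j$, with $\eta_i\xi_i$ replaced by $\eta_i\xi_i\mathbf 1\{\|\theta_i\|\le R\}$. The event $\{t_j\le i<t_{j+1}\}$ belongs to $\cF_i$, so Doob's inequality gives
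\[
\E\sum_j\tilde\nu_j^2\le4\sigma^2c_2^2(1+R)^2\sum_i\alpha_i^2<\infty .
\]
As the iterates are bounded, $\sum_j\nu_j^2<\infty$ almost surely, for all rational $\tau$ simultaneously. Fix such an outcome. For large $j$, we have $\tau_j\in[\tau,2\tau]$, and block $j$ lies within distance $3\tau A$ of its first point $x_j=\theta_{t_j}$. Also, $\theta_{t+1}-\theta_t\to0$. Thus the set of limit points is nonempty, compact and connected.

\emph{Step 2: $W(\theta_t)$ converges.} Suppose not. Choose $a<b$ strictly between the lower and upper limits of $W(\theta_t)$, such that $[a,b]$ misses the finite set $W(\cS)$. Then $W^{-1}([a,b])$ has distance $\delta>0$ from $\cS$. By \eqref{eq:lip}, $V$ is $\Lambda$-Lipschitz with $\Lambda=2\kappa A/\delta$ on every ball of radius $\delta/2$ centered in $W^{-1}([a,b])$. Put $\varepsilon=(b-a)/4$, and choose $\tau$ such that
\[
3\tau A\le\delta/2,\qquad32\bar K\Lambda\tau\le1,\qquad3\tau\bar KA^2<\varepsilon .
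\]
On a late block $j$, the values of $W$ differ from $W(x_j)$ by less than $\varepsilon$. So there are arbitrarily large $j<j'$ with $W(x_j)<a+\varepsilon$, $W(x_{j'})>b-\varepsilon$, and $W(x_i)\in[a,b]$ for $j\le i<j'$. Lemma~\ref{lem:block} applies to each of these blocks and gives
\[
2\varepsilon\le\frac{5\bar K^2}{\tau}\sum_{i\ge j}\nu_i^2 .
\]
This is false for large $j$.

\emph{Step 3: Limit points are rest points.} Suppose that $p\notin\cS$ is a limit point with $V(p)\ne0$. Take a ball around $p$ on which $V$ is Lipschitz and $\|V\|\ge\|V(p)\|/2$. For small $\tau$, infinitely many blocks lie in this ball and satisfy the hypothesis of Lemma~\ref{lem:block}. Each of them lowers $W$ by at least $\tau\|V(p)\|^2/8-o(1)$, contradicting Step~2.

Now suppose that $p\in\cS\setminus\cZ$ is a limit point. By \eqref{eq:half} and the previous paragraph, $p$ is isolated among the limit points. Connectedness gives $\theta_t\to p$. But then \eqref{eq:half} gives $\langle x_{j+1}-x_j,n\rangle\le-c_p\tau+\nu_j$ for large $j$, which is impossible.

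All limit points therefore lie in $\cZ$. If $\cZ$ is finite, connectedness leaves only one. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
\emph{Upper bound.} Let $\theta=\theta^\star+Re$ with $R>0$ and $\|e\|=1$. Put $g_m=\nabla f_m(\theta)$. Let $u_m=g_m/\|g_m\|$ if $g_m\neq0$, and let $u_m$ be any vector of norm at most one otherwise. By \eqref{eq:Z}, $\theta$ is a rest point exactly when $\sum_ma_mu_m=0$ for some such choice. Define
\[
t_m=\langle u_m,e\rangle,\qquad y_m=\frac{\|\nabla f_m(\theta^\star)\|}{\mu R},\qquad \bar t=\frac{2\sqrt\kappa}{\kappa+1}.
\]
We have $g_m=\nabla f_m(\theta^\star)+RH_me$, where $H_m$ is an averaged Hessian with $\mu I\preceq H_m\preceq LI$.

We claim that $y_m<1$ implies $t_m\ge\bar t(1-y_m)$. In that case $\langle g_m,e\rangle>0$, so $g_m\neq0$ and $t_m>0$. We may assume that $t_m<\bar t$. The unit vector $w=(e-t_mu_m)/\sqrt{1-t_m^2}$ is orthogonal to $g_m$, so
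\[
y_m\ge\frac{\langle w,H_me\rangle}{\mu}\ge\frac{\kappa+1}2\sqrt{1-t_m^2}-\frac{\kappa-1}2 .
\]
The last expression is concave in $t_m$. It equals $1$ at $0$ and vanishes at $\bar t$. It is thus at least $1-t_m/\bar t$, which proves the claim.

Using the claim when $y_m<1$, and $t_m\ge-1$ when $y_m\ge1$, we obtain in both cases
\[
t_m\ge\bar t-\frac{\bar t^2}{4(1+\bar t)}-(1+\bar t)y_m^2 .
\]
With $q=\bar t/(1+\bar t)\le1/2$, it follows that
\[
\sum_ma_mt_m\ge(1+\bar t)\Big(q\big(1-\tfrac q4\big)-\frac{\sigma_\star^2}{\mu^2R^2}\Big).
\]
Furthermore,
\[
\frac1{q(1-q/4)}=\frac1q+\frac1{4-q}\le\frac{\sqrt\kappa}2+\frac32+\frac27<\frac{\sqrt\kappa+4}2 .
\]
So $\sum_ma_mt_m$ is bounded below by a positive constant outside the ball \eqref{eq:bias}. There are no rest points outside this ball, and Lemma~\ref{lem:ball} gives the claim about the iterates.

\emph{Lower bound.} Put $j=\lfloor(\sqrt\kappa-1)/4\rfloor\ge1$, $\varepsilon=1/(2j)$, $\mu=1$ and $M=2j+1$. Let
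\[
\tilde\kappa=\frac{\kappa+\varepsilon}{1+\varepsilon}\ge\frac{(4j+1)^2}{1+\varepsilon}>16j^2 .
\]
Let $H_+$ have eigenvalues $1$ and $\kappa$, with $e_1$ having coordinates $(\sqrt{\tilde\kappa},1)/\sqrt{\tilde\kappa+1}$ in the corresponding eigenbasis. The cosine of the angle between $e_1$ and $(H_++\varepsilon I)e_1$ is then $2\sqrt{\tilde\kappa}/(\tilde\kappa+1)<1/(2j)$. Let $H_-$ be the mirror image of $H_+$ in the $e_1$-axis.

One device holds $\frac12\|\theta-e_1\|^2$. For each sign, $j$ devices hold $\varepsilon\langle e_1,\theta\rangle+\frac12\theta^TH_\pm\theta$. The gradients at the origin sum to zero. So $\theta^\star=0$ and $\sigma_\star^2=(1+\varepsilon)/(2j+1)=1/(2j)$.

At $p=e_1$, the unit gradients of the $2j$ devices sum to a multiple of $e_1$ of length less than one. Near $p$, the remaining device contributes the unit vector $(\theta-p)/\|\theta-p\|$. Hence $p$ is a locally attracting rest point. Finally, $\|p-\theta^\star\|^2=2j\sigma_\star^2$ and $2j\ge(\sqrt\kappa-5)/2$. \hfill$\square$

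\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}
\emph{Step 1: The linear part.} Use Section~\ref{sec:extremal} with $k=2$ and $\kappa'\in(\kappa^\star,\kappa)$. Fix $\omega\ne0$ so small that the spectra of $I$ and $H_\omega$ lie in the interior of an interval $[\mu,\kappa\mu]$. Let $G$ be the group of order six generated by the rotation through $2\pi/3$ about the $z$-axis and the reflection $z\mapsto-z$. Then $\sum_{Q\in G}Qu=0$.

Identify $\R^2$ with $\mathbb C$. For any $3\times3$ matrix $B$, the sum $\sum_{Q\in G}QBQ^T$ is block diagonal. It multiplies $x$ by $3(B_{11}+B_{22}+\mathrm i(B_{21}-B_{12}))$ and $z$ by $6B_{zz}$. Put $P_\beta=I-(1-\beta)uu^T$ and
\[
J_{\rm in}=\sum_{Q\in G}QP_\beta H_\omega Q^T,\qquad J_{\rm out}=\sum_{Q\in G}QP_\beta Q^T .
\]
At $\beta=0$, \eqref{eq:extremal} shows that $J_{\rm in}$ multiplies $x$ by $3(2-\mathsf D(\kappa')+\mathrm i\omega c)$. This number is non-real and has negative real part. The multiplier of $z$ is positive, and so are both multipliers of $J_{\rm out}$. These properties persist for small $\beta$.

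Since $\phi$ is bounded, $\int_1^\infty\beta(r)\,dr/r<\infty$, where $\beta(r)=r\phi'(r)/\phi(r)$. We can thus fix $r$ such that $\phi$ is $C^1$ near $r$ and $\beta=\beta(r)$ is small enough. Then $\chi J_{\rm in}+(1-\chi)J_{\rm out}$ is invertible for every $\chi\in[0,1]$, and the inverses are uniformly bounded.

\emph{Step 2: The losses.} Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi(\theta)=\chi_0(\varepsilon\log\|\theta\|)$, with $\chi(0)=1$. Define
\[
f(\theta)=r\langle u,\theta\rangle+\tfrac12\|\theta\|^2+\tfrac12\chi(\theta)\,\theta^T(H_\omega-I)\theta,\qquad f_Q(\theta)=f(Q^T\theta),\quad Q\in G.
\]
We have $\|\theta\|\|\nabla\chi\|+\|\theta\|^2\|\nabla^2\chi\|=O(\varepsilon)$ uniformly in $\theta$. With $\tilde H=\chi H_\omega+(1-\chi)I$, this gives
\[
\nabla f=ru+\tilde H\theta+O(\varepsilon\|\theta\|),\qquad\nabla^2f=\tilde H+O(\varepsilon).
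\]
So Assumption~\ref{as:loss} holds for small $\varepsilon$. The gradients at the origin sum to zero, so the origin is the optimum.

\emph{Step 3: The origin is the only rest point.} For small $\varepsilon$, the ball $\|\theta\|\le e^{-1/\varepsilon}$ contains no local minimizer. On this ball, a first-order expansion of \eqref{eq:V} gives
\[
V(\theta)=\frac{\phi(r)}r\big(\chi(\theta)J_{\rm in}+(1-\chi(\theta))J_{\rm out}\big)\theta+o(1)\|\theta\|,
\]
uniformly as $\varepsilon\to0$. By Step~1, we can fix $\varepsilon$ so that the origin is the only zero in the ball.

Outside the ball, $\nabla f_Q=\theta+rQu$. By \eqref{eq:Z}, any rest point there minimizes the convex function
\[
\Psi(\theta)=\sum_{Q\in G}\int_0^{\|\theta+rQu\|}\phi(l)\,dl .
\]
However, $\nabla\Psi(\theta)=\frac{\phi(r)}rJ_{\rm out}\theta+o(\|\theta\|)$ near the origin. So the origin is an isolated minimizer of $\Psi$, and by convexity it is the only one. This proves part~1.

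\emph{Step 4: The iterates.} By symmetry, $\Pi V(0,z)=0$ for all $z$. Near the origin, $V$ is $C^1$ with $DV(0)=\frac{\phi(r)}rJ_{\rm in}$. Integrating $DV$ along the segment from $(0,z)$ to $(x,z)$, we find that
\[
\langle\Pi V(x,z),x\rangle\le0\quad\text{near the origin}.
\]
In that neighborhood, $\|x_{t+1}\|\ge\|x_t\|$ for every step $\eta_t\ge0$. If the iterates converge, their limit is the origin, by \eqref{eq:half} and part~1. Then $\|x_t\|$ is eventually nondecreasing and tends to zero, so it is eventually zero. This proves part~2.

The local minimizers $-rQu$ have distance $rc>0$ from the $z$-axis. By \eqref{eq:lip}, $V$ is Lipschitz on a cylinder around the axis, and it is bounded everywhere. Hence $\|\Pi V(x,z)\|\le C\|x\|$ on $\R^3$ for some $C$. If $\eta_t\le\bar\eta:=1/(2C)$, then $x_t\ne0$ implies $x_{t+1}\ne0$. Part~3 now follows from part~2. \hfill$\square$

\section{Proof of Proposition~\ref{prop:quad}}\label{app:quad}
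Let $G$ now be the group of order twelve generated by the rotation through $\pi/3$ about the $z$-axis and the reflection $z\mapsto-z$. Use Section~\ref{sec:extremal} with $k=2$, and take
\[
f_Q(\theta)=\langle Qu,\theta\rangle+\tfrac12\theta^TQH_\omega Q^T\theta,\qquad Q\in G.
\]
The field $V$ is analytic in $(\theta,\kappa',\omega)$ near $(0,\kappa^\star,0)$, and it commutes with $G$. With $x\in\mathbb C$, the expansion of $\Pi V$ thus contains only monomials $x^a\bar x^bz^{2j}$ with $a-b\equiv1\pmod 6$. The last component of $V$ is odd in $z$. Hence, locally uniformly in $(\kappa',\omega)$,
\begin{equation}\label{eq:normal}
\Pi V=\lambda x+\ell|x|^2x+O(|x|z^2+|x|^5),\qquad\langle V,e_z\rangle=(\lambda_z+O(\|\theta\|))z .
\end{equation}
By \eqref{eq:extremal}, $\lambda=6(2-\mathsf D(\kappa')+\mathrm i\omega c)$ and $\lambda_z>0$.

We compute $\operatorname{Re}\ell$ at $\kappa'=\kappa^\star$ and $\omega=0$. There $s=\sqrt2-1$, $c^2=2s$, $He_1=cs^{-2}u-s^{-1}n$ and $He_2=e_2$. For $y=tu+w$ with $w\perp u$, the cubic Taylor term of $(u+y)/\|u+y\|$ is
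\[
\big(t^2-\tfrac12\|w\|^2\big)w+t\|w\|^2u .
\]
Take $\theta=(\cos\varphi,\sin\varphi,0)$ and $y=H\theta$. Then
\begin{align*}
t^2&=2s^{-3}\cos^2\varphi,&\|w\|^2&=s^{-2}\cos^2\varphi+\sin^2\varphi,\\
t\langle u,\theta\rangle&=2s^{-1}\cos^2\varphi,&\langle w,\theta\rangle&=\sin^2\varphi-\cos^2\varphi .
\end{align*}
Taking the inner product of the cubic term with $\theta$ and averaging over $\varphi$, we get
\[
\frac{\operatorname{Re}\ell}{12}=\frac{2s^{-3}+s^{-2}+2s^{-1}-1}8>0 .
\]

Fix $\omega\neq0$ so small that, at $\kappa'=\kappa^\star$, we still have $\operatorname{Re}\ell>0$ and $H_\omega$ is positive definite with condition number below $\kappa$. Now let $\kappa'$ decrease to $\kappa^\star$. Then $\rho^2:=-\operatorname{Re}\lambda/\operatorname{Re}\ell$ is positive and tends to zero. Put
\[
\mathcal N=\{(x,z):\ \rho/2\le|x|\le2\rho,\ |z|\le\rho^2\}.
\]
On $\mathcal N$, \eqref{eq:normal} gives
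\[
\langle\Pi V,x\rangle=|x|^2\big((|x|^2-\rho^2)\operatorname{Re}\ell+O(\rho^4)\big),\qquad
|\Pi V|\ge|x|\big(6|\omega|c-O(\rho^2)\big).
\]
For small $\rho$, the set $\mathcal N$ thus contains no rest point. Moreover, $-V$ points strictly inward at each of its four boundary faces, including their edges. By continuity and compactness, all sufficiently short steps preserve $\mathcal N$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}
\emph{Part 2.} Suppose that $X(x)=x$ is realized. Differentiating at $x=0$ gives $DV(h(0))Dh(0)=-\rho Dh(0)$. So $\tr(\Pi\,DV(h(0)))=-k\rho<0$, where $\Pi$ projects onto the range of $Dh(0)$. For normalization, \eqref{eq:DV} holds at every point outside $\cS$. By Lemma~\ref{lem:trace}, the trace is nonnegative when $\kappa\le\kappa_k^\star$, a contradiction.

\emph{Part 1, Step 1: A neutral configuration.} Use Section~\ref{sec:extremal} with $\kappa'\in(\kappa_k^\star,\kappa)$. For $\tilde H=\chi H+(1-\chi)I$, the upper-left block of $P\tilde H$ is
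\[
\diag\big(\chi(1-\mathsf D(\kappa'))+(1-\chi)s^2,1,\dots,1\big).
\]
Since $1-\mathsf D(\kappa')<1-k<s^2$, some $\chi\in(0,1)$ makes this block equal to $I-ke_1e_1^T$. The spectrum of $\tilde H$ lies in $[1,\kappa']$, and $(P\tilde H)_{zz}>0$.

Let $v_0,\dots,v_k$ be the unit vertices of a regular simplex in $\R^k$, so that $\sum_jv_j=0$ and $\sum_jv_jv_j^T=\frac{k+1}kI$. Choose orthogonal matrices $Q_j$ with $Q_je_1=v_j$ and $Q_je_z=e_z$. Put
\[
q_j(\theta)=\langle Q_ju,\theta\rangle+\tfrac12\theta^TQ_j\tilde HQ_j^T\theta,\qquad\nabla q_j(x,0)=\big(G_j(x),S_j(x)\big).
\]
Then $G_j(0)=cv_j$ and $S_j(0)=s$. For $\delta\in\R^k$, with the convention $\delta_0=0$, define
\[
F(x,\delta)=\sum_{j=0}^k\frac{2G_j(x)}{\sqrt{\|G_j(x)\|^2+(S_j(x)+\delta_j)^2}} .
\]
At $(0,0)$, we have
\[
F=0,\qquad\partial_xF=2\sum_j(I-kv_jv_j^T)=0,\qquad\partial_{\delta_j}F=-2cs\,v_j .
\]
The vectors $v_1,\dots,v_k$ form a basis. The implicit function theorem therefore gives a smooth map $\Delta(x,y)$ near $(0,0)$ with
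\[
F(x,\Delta(x,y))=y,\qquad\Delta(0,0)=0,\qquad\partial_x\Delta(0,0)=0 .
\]

\emph{Step 2: Inserting $X$.} Let $\psi$ be smooth and compactly supported on $\R^{k+1}$, and equal to one on the ball of radius two. For small $\rho>0$, put $p_0=0$, and define $p_1,\dots,p_k$ by
\[
p_j(\rho x,\rho z)=\rho z\,\psi(x,z)\,\Delta_j\big(\rho x,-\rho^2X(x)\big)
\]
on the support of $\psi$, and by zero elsewhere. The last factor is smooth in $(\rho,x)$, and it vanishes at $\rho=0$ together with its first $\rho$-derivative. So the right-hand side is $O(\rho^3)$ in $C^2$ as a function of $(x,z)$. Hence $\nabla p_j=O(\rho^2)$ and $\nabla^2p_j=O(\rho)$ uniformly.

The $2k+2$ losses are
\[
f_j^\pm(x,z)=(q_j+p_j)(x,\pm z),\qquad j=0,\dots,k .
\]
Since $\kappa'<\kappa$, they satisfy Assumption~\ref{as:loss} for small $\rho$. For $x\in\mathbb B$, their gradients at $(\rho x,0)$ are $\big(G_j(\rho x),\pm(S_j(\rho x)+\delta_j)\big)$, where $\delta=\Delta(\rho x,-\rho^2X(x))$. The last components cancel in pairs, and so
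\[
V(\rho x,0)=\big(F(\rho x,\delta),0\big)=\big(-\rho^2X(x),0\big).
\]
This realizes $X$ with $h(x)=(\rho x,0)$.

Finally, $\langle V,e_z\rangle$ vanishes on $\{z=0\}$ by symmetry. On the ball of radius $2\rho$, its $z$-derivative is $(2k+2)(P\tilde H)_{zz}+O(\rho)$. For small $\rho$, this is bounded below by a positive constant, which proves the normal attraction. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{amiri} M. M. Amiri and D. G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, 2020.
\bibitem{ma} H. Ma, X. Yuan, Z. Ding, D. Fan, and J. Fang, ``Over-the-air federated multi-task learning via model sparsification and turbo compressed sensing,'' arXiv:2205.03810, 2022.
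\bibitem{abrar} M. F. Ul Abrar and N. Michelusi, ``Biased federated learning under wireless heterogeneity,'' arXiv:2503.06078, 2025.
\bibitem{fan} R. Fan \emph{et al.}, ``Over-the-air computation aided federated learning with the aggregation of normalized gradient,'' arXiv:2308.09082, 2023.
\bibitem{abadi} M. Abadi \emph{et al.}, ``Deep learning with differential privacy,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{chen} X. Chen, Z. S. Wu, and M. Hong, ``Understanding gradient clipping in private SGD: A geometric perspective,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{koloskova} A. Koloskova, H. Hendrikx, and S. U. Stich, ``Revisiting gradient clipping: Stochastic bias and tight convergence guarantees,'' in \emph{Proc. ICML}, 2023.
\bibitem{song} S. Song, T. Steinke, O. Thakkar, and A. Thakurta, ``Evading the curse of dimensionality in unconstrained private GLMs,'' in \emph{Proc. AISTATS}, 2021.
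\bibitem{charles} Z. Charles and K. Rush, ``Iterated vector fields and conservatism, with applications to federated learning,'' in \emph{Proc. ALT}, 2022.
\bibitem{wang} M. Wang, ``Faster to the wrong answer: The price of local updates in federated optimization,'' arXiv:2611.24057, 2026.
\bibitem{khirirat} S. Khirirat \emph{et al.}, ``Clip21: Error feedback for gradient clipping,'' arXiv:2305.18929, 2023.
\bibitem{smith} R. A. Smith, ``Some applications of Hausdorff dimension inequalities for ordinary differential equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol. 104, 1986.
\bibitem{muldowney} J. S. Muldowney, ``Compound matrices and ordinary differential equations,'' \emph{Rocky Mountain J. Math.}, vol. 20, 1990.
\bibitem{limuldowney} M. Y. Li and J. S. Muldowney, ``On R. A. Smith's autonomous convergence theorem,'' \emph{Rocky Mountain J. Math.}, vol. 25, 1995.
\bibitem{rockafellar} R. T. Rockafellar, ``Characterization of the subdifferentials of convex functions,'' \emph{Pacific J. Math.}, vol. 17, 1966.
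\bibitem{sullivan} D. Sullivan, ``Cycles for the dynamical study of foliated manifolds and complex manifolds,'' \emph{Invent. Math.}, vol. 36, 1976.
\bibitem{bertsekas} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol. 10, 2000.
\bibitem{smale} S. Smale, ``On the differential equations of species in competition,'' \emph{J. Math. Biol.}, vol. 3, 1976.
\bibitem{robbins} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\end{thebibliography}

\end{document}
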